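# A necessary and sufficient condition for unique solvability of inverse variational inequalities on all closed convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal H$ be a real Hilbert space and $f:\mathcal H\to\mathcal H$ an arbitrary mapping. For a nonempty closed convex set $C$, the inverse variational inequality $\mathrm{IVI}(C,f)$ asks for $\xi^*\in\mathcal H$ with
$$f(\xi^*)\in C,\qquad \langle \xi^*,v-f(\xi^*)\rangle\ge0,\quad\forall v\in C.$$
He and Dong (J. Inequal. Appl. 2018:351) proved that this problem has a unique solution for every $C$ if $f$ is Lipschitz continuous and strongly monotone. We determine all mappings for which this conclusion holds. They are the bijections that have a strictly pseudomonotone, upper sign-continuous inverse and satisfy an obtuse angle condition at infinity. Within this class, continuous mappings of $\mathbb R^n$ are necessarily coercive, and continuous affine mappings are necessarily strongly monotone. In infinite dimensions, however, the class contains a smooth, bi-Lipschitz, strictly monotone mapping that is not coercive. For hemicontinuous monotone mappings we also characterize solvability on all closed convex sets without uniqueness. Finally, we show that unique solvability for every $C$ by itself makes $f(\xi^*)$ depend weakly continuously on $C$ under Mosco convergence.

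**MSC:** 47J20; 47H05; 49J40

**Keywords:** Inverse variational inequality; Existence and uniqueness; Pseudomonotone operator; Coercivity; Mosco convergence

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, and $\mathcal C$ is the family of its nonempty closed convex subsets. Given $C\in\mathcal C$ and $F:\mathcal H\to\mathcal H$, the variational inequality $\mathrm{VI}(C,F)$ asks for $u^*\in C$ with
$$\langle F(u^*),v-u^*\rangle\ge0,\quad\forall v\in C.\tag{1}$$
Given $f:\mathcal H\to\mathcal H$, the inverse variational inequality $\mathrm{IVI}(C,f)$ asks for $\xi^*\in\mathcal H$ with
$$f(\xi^*)\in C,\qquad\langle\xi^*,v-f(\xi^*)\rangle\ge0,\quad\forall v\in C.\tag{2}$$
In applications, $f$ is the response of a system to a control $\xi$, and $C$ is the set of acceptable responses [13]. The definitions give the following familiar link between the two problems.

**Lemma 1.1** (see [14]) *Let $f$ be a bijection of $\mathcal H$. Then $\xi^*$ solves $\mathrm{IVI}(C,f)$ exactly when $f(\xi^*)$ solves $\mathrm{VI}(C,f^{-1})$.*

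He and Dong used this link to remove the restrictions on the constants in a theorem of Luo and Yang [17].

**Lemma 1.2** ([14, Theorem 3.2]) *If $f:\mathcal H\to\mathcal H$ is Lipschitz continuous and strongly monotone, then $\mathrm{IVI}(C,f)$ has a unique solution for every $C\in\mathcal C$.*

We review what else is known. Hypotheses of the same type remain common for quasi-variational and mixed extensions of (2); see [7, 22]. Classical monotone operator theory gives weaker sufficient conditions. A hemicontinuous monotone $f$ makes (2) solvable for every $C$ if it is *coercive*, that is,
$$\lim_{\|\xi\|\to\infty}\frac{\langle f(\xi),\xi\rangle}{\|\xi\|}=+\infty,\tag{3}$$
or if it is surjective and $3^*$-monotone in the sense of Brezis and Haraux [3, 4]. For a fixed set $C$, well-posedness, existence and stability for (2) are studied in [12, 15, 20], and [20] characterizes nonempty bounded solution sets. For pseudomonotone problems (1) on a fixed set, solvability is related to recession and coercivity conditions in [5, 6]. These criteria involve both the operator and the set.

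The closest results on *all* convex sets at once concern linear or potential operators. Ernst and Théra [8] characterized the linear operators whose variational inequalities are solvable on all bounded closed convex sets. Related converses of Stampacchia's theorem [21] appear in [18, 23]. Ernst, Théra and Zălinescu [9] characterized, through their level sets, the continuous convex functions on a reflexive space that attain their infimum on every closed convex set. We know of no characterization of the nonlinear, nonpotential mappings for which the conclusion of Lemma 1.2 holds.

In this paper we give such a characterization, with no standing assumption on $f$ (Theorem 3.2). It requires that $f$ be a bijection with a strictly pseudomonotone, upper sign-continuous inverse, together with one condition at infinity. Coercivity conditions exclude sequences with $\|f(\xi_k)\|\to\infty$ and $\langle\xi_k,f(\xi_k)-v\rangle\le0$. The exact condition allows them, provided that the weak limits of the directions of $\xi_k$ and $f(\xi_k)$ have negative inner product. The main step is necessity: from any sequence violating the condition, we construct a closed convex set on which (2) has no solution (Lemma 3.1).

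Section 4 treats hemicontinuous monotone mappings, continuous mappings of $\mathbb R^n$, and continuous affine mappings. Section 5 deduces weak stability from unique solvability on all sets. Section 6 shows that our theorem applies beyond the coercive and $3^*$-monotone classes. We do not address algorithms or convergence rates.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $[u,v]$ for the segment joining $u$ and $v$.

**Definition 2.1** A mapping $F:\mathcal H\to\mathcal H$ is called

- (i) *monotone* if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v$; *strictly monotone* if this quantity is positive for $u\ne v$; and *strongly monotone* if it is at least $\eta\|u-v\|^2$ for some fixed $\eta>0$;
- (ii) *pseudomonotone* (in Karamardian's sense) if $\langle F(u),v-u\rangle\ge0$ implies $\langle F(v),v-u\rangle\ge0$, and *strictly pseudomonotone* if the conclusion is strict whenever $u\ne v$;
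- (iii) *hemicontinuous* if it is weakly continuous along lines;
- (iv) *upper sign-continuous* [11] if, for all $u,v$,
$$\langle F(u+t(v-u)),v-u\rangle\ge0\ \ \forall t\in(0,1)\quad\Longrightarrow\quad\langle F(u),v-u\rangle\ge0.$$

Hemicontinuous mappings are upper sign-continuous. To include mappings that are not bijective, we call $f$ *inverse pseudomonotone* if, for all $\xi,\zeta\in\mathcal H$,
$$\langle\xi,f(\zeta)-f(\xi)\rangle\ge0\quad\Longrightarrow\quad\langle\zeta,f(\zeta)-f(\xi)\rangle\ge0.\tag{4}$$
Monotone mappings have this property, as do bijections with a pseudomonotone inverse. Taking $\xi=0$ in (4) gives
$$\langle\zeta,f(\zeta)-f(0)\rangle\ge0,\quad\forall\zeta\in\mathcal H.\tag{5}$$

**Definition 2.2** ([19]) Sets $C_n\in\mathcal C$ *Mosco converge* to $C\in\mathcal C$ if

- (M1) every point of $C$ is the strong limit of a sequence $v_n\in C_n$;
- (M2) whenever $v_{n_k}\in C_{n_k}$ and $v_{n_k}\rightharpoonup v$ along a subsequence, $v\in C$.

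The next lemma is known (cf. [2, 11]). We include its short proof.

**Lemma 2.1** *If $F:\mathcal H\to\mathcal H$ is pseudomonotone and upper sign-continuous, then $\mathrm{VI}(C,F)$ is solvable for every bounded $C\in\mathcal C$.*

*Proof* For $y\in C$, the set $G(y)=\{x\in C:\langle F(y),y-x\rangle\ge0\}$ is weakly compact. Suppose that a convex combination $x=\sum_i\lambda_iy_i$ of points of $C$ lies in none of the sets $G(y_i)$. Pseudomonotonicity gives $\langle F(x),y_i-x\rangle<0$ for all $i$, and summing with weights $\lambda_i$ gives $0<0$. Thus the convex hull of any $y_1,\dots,y_m\in C$ is covered by $\bigcup_iG(y_i)$. By Fan's lemma [10], compact sets with this covering property have a common point $x$.

For $y\in C$ and $t\in(0,1)$, the inclusion $x\in G(x+t(y-x))$ gives $\langle F(x+t(y-x)),y-x\rangle\ge0$. Upper sign-continuity yields $\langle F(x),y-x\rangle\ge0$. $\square$

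**Lemma 2.2** (see [3, Chaps. 20, 21, 25])

- (i) *A hemicontinuous monotone mapping $f:\mathcal H\to\mathcal H$ is maximal monotone, and so is its set-valued inverse. If $f$ is also coercive, it is surjective.*
- (ii) *A maximal monotone operator $T$ with domain $\mathcal H$ is locally bounded. For each bounded $C\in\mathcal C$, the sum $T+N_C$, where $N_C$ is the normal cone operator, is maximal monotone with bounded domain and therefore has a zero.*

## 3 A necessary and sufficient condition for existence and uniqueness

**Definition 3.1** Let $\{\xi_k\}$ be a sequence of nonzero vectors with $\|f(\xi_k)\|\to\infty$. It has the *limit pair* $(p,d)$ if
$$\frac{\xi_k}{\|\xi_k\|}\rightharpoonup p,\qquad\frac{f(\xi_k)}{\|f(\xi_k)\|}\rightharpoonup d.$$
It is *escaping* if there is $v\in\mathcal H$ such that
$$\langle\xi_k,f(\xi_k)-v\rangle\le0,\quad\forall k.\tag{6}$$
We say that $f$ satisfies the *obtuse angle condition* if $\langle p,d\rangle<0$ whenever $(p,d)$ is the limit pair of an escaping sequence.

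Every sequence with $\|f(\xi_k)\|\to\infty$ has a subsequence of nonzero vectors with a limit pair. The condition holds vacuously if there are no escaping sequences.

We begin with a geometric lemma that does not involve $f$. Its subsequence is chosen by a gliding hump argument.

**Lemma 3.1** *Let $u_k,w_k\in\mathcal H$ satisfy $\|u_k\|\to\infty$, $\|w_k\|=1$, $w_k\rightharpoonup p$ and $u_k/\|u_k\|\rightharpoonup d$. Suppose that $\langle p,d\rangle\ge0$ and that*
$$\limsup_{k\to\infty}\langle w_k,u_k-v\rangle\le0$$
*for some $v\in\mathcal H$. Then there is $C\in\mathcal C$ such that, for every $x\in C$, there are an index $k$ and $\theta\in(0,1)$ with*
$$\langle w_k,x-u_k\rangle>0\qquad\text{and}\qquad(1-\theta)x+\theta u_k\in C.\tag{7}$$

*Proof* Translating the points $u_k$ by $-v$ does not change $d$, so we may assume $v=0$. Put
$$r_k=\|u_k\|,\qquad d_k=u_k/r_k,\qquad c_k=-\langle w_k,u_k\rangle.$$
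Then $\liminf c_k\ge0$.

*Step 1: a subsequence.* Let $\varepsilon_k=10^{-k}$ for $k\ge1$. We choose a subsequence recursively so that, after relabelling,
$$r_k\ge2^{k+1},\qquad c_k\ge-\varepsilon_k,\tag{8}$$
$$\langle w_k,p\rangle\ge\tfrac12\|p\|^2,\qquad\langle d_k,d\rangle\ge\tfrac12\|d\|^2,\tag{9}$$
$$\langle p,d_k\rangle\ge-\varepsilon_k\|p\|^2,\qquad\langle w_k,d\rangle\ge-\varepsilon_k\|d\|^2,\tag{10}$$
$$|\langle w_k-p,z\rangle|\le\varepsilon_k,\quad|\langle d_k-d,z\rangle|\le\varepsilon_k,\qquad\forall z\in\{w_j,d_j:j<k\}.\tag{11}$$
At stage $k$, every sufficiently late term of the original sequence meets these requirements. In (10), this uses that both left-hand sides tend to $\langle p,d\rangle\ge0$. If $p=0$ or $d=0$, the corresponding inequalities in (9) and (10) read $0\ge0$.

For $j<k$, conditions (9)–(11) imply
$$\langle w_j,w_k\rangle\ge\tfrac12\|p\|^2-\varepsilon_k,\qquad\langle d_j,d_k\rangle\ge-\varepsilon_k.\tag{12}$$
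They also imply
$$\langle w_k,d_j\rangle\ge\begin{cases}-\varepsilon_j\|p\|^2-\varepsilon_k,&j<k,\\-\varepsilon_k\|d\|^2-\varepsilon_j,&j>k.\end{cases}\tag{13}$$
Let $a=\sum_{j\ge1}2^{-j}w_j$, so that $\|a\|\le1$. Since $\frac12\le\sum_{j\ne k}2^{-j}\le1$ and $\{\varepsilon_j\}$ decreases, (12) gives
$$\langle w_k,a\rangle\ge2^{-k}+\tfrac14\|p\|^2-\varepsilon_k.\tag{14}$$

*Step 2: the set.* Let $S$ be the set of finitely supported sequences $s=(s_j)$ with $0\le s_j\le1$. For $s\in S$ define
$$\alpha(s)=1-\sum_j\frac{s_j}{r_j},\qquad x(s)=\alpha(s)a+\sum_js_jd_j.$$
By (8), $\frac12\le\alpha(s)\le1$. Let $C$ be the closure of $x(S)$. Since $S$ is convex and $x(\cdot)$ is affine, $C\in\mathcal C$.

We have $\|\sum_js_jd_j\|\le\|x(s)\|+1$. Using (9) and $\|d\|\le1$, we obtain
$$\|d\|^2\sum_js_j\le2\Big\langle d,\sum_js_jd_j\Big\rangle\le2(\|x(s)\|+1).\tag{15}$$
Using (12), we obtain
$$\sum_js_j^2\le\Big\|\sum_js_jd_j\Big\|^2+2\sum_{k\ge2}(k-1)\varepsilon_k\le(\|x(s)\|+1)^2+1.\tag{16}$$

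*Step 3: the first part of (7).* Since $\langle w_k,d_k\rangle=-c_k/r_k$,
$$\langle w_k,x(s)-u_k\rangle=\alpha(s)\langle w_k,a\rangle+\sum_{j\ne k}s_j\langle w_k,d_j\rangle+c_k\Big(1-\frac{s_k}{r_k}\Big).$$
By (14), the first term is at least $2^{-k-1}+\frac18\|p\|^2-\varepsilon_k$. By (8), the last term is at least $-\varepsilon_k$. For the middle term we use (13), (15), $\sum_j\varepsilon_j=\frac19$ and $\sum_{j>k}\varepsilon_j\le\varepsilon_k$. They show that it is at least
$$-\tfrac19\|p\|^2-(k-1)\varepsilon_k-2\varepsilon_k(\|x(s)\|+1)-\varepsilon_k.$$
Adding the three bounds and passing to the closure, we find
$$\langle w_k,x-u_k\rangle\ge2^{-k-1}-(k+4+2\|x\|)10^{-k},\quad\forall x\in C,\ k\ge1.\tag{17}$$
For fixed $x$, the right-hand side is positive for all large $k$.

*Step 4: the second part of (7).* Fix $x\in C$ and choose $s^{(n)}\in S$ with $x(s^{(n)})\to x$. By a diagonal argument, we may assume that $s_j^{(n)}\to\bar s_j$ for each $j$. Fatou's lemma and (16) give $\sum_j\bar s_j^2<\infty$. We can therefore fix $k$ so large that $\bar s_k<\frac12$ and the right-hand side of (17) is positive.

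Put $\theta=1/(2r_k)$. Define $\tilde s^{(n)}$ by
$$\tilde s^{(n)}_j=(1-\theta)s^{(n)}_j\quad(j\ne k),\qquad\tilde s^{(n)}_k=(1-\theta)s^{(n)}_k+\tfrac12.$$
For large $n$ we have $\tilde s^{(n)}\in S$. Moreover $\alpha(\tilde s^{(n)})=(1-\theta)\alpha(s^{(n)})$ and $\frac12d_k=\theta u_k$, so
$$x(\tilde s^{(n)})=(1-\theta)x(s^{(n)})+\theta u_k.$$
Letting $n\to\infty$ gives $(1-\theta)x+\theta u_k\in C$. $\square$

The next two lemmas give opposite signs for $\langle p,d\rangle$.

**Lemma 3.2** *Let $f$ be inverse pseudomonotone, and suppose that $\mathrm{IVI}(C,f)$ is solvable for every $C\in\mathcal C$. Let $\{\xi_k\}$ be a sequence of nonzero vectors with $\|f(\xi_k)\|\to\infty$ and limit pair $(p,d)$. If*
$$\limsup_{k\to\infty}\Big\langle\frac{\xi_k}{\|\xi_k\|},f(\xi_k)-v\Big\rangle\le0\tag{18}$$
*for some $v\in\mathcal H$, then $\langle p,d\rangle<0$.*

*Proof* Suppose that $\langle p,d\rangle\ge0$. Apply Lemma 3.1 with $u_k=f(\xi_k)$ and $w_k=\xi_k/\|\xi_k\|$, and let $\xi$ solve $\mathrm{IVI}(C,f)$ for the resulting set $C$. Take $k$ and $\theta$ as in (7) for $x=f(\xi)$. Testing (2) with $(1-\theta)x+\theta u_k$ gives $\langle\xi,u_k-x\rangle\ge0$. By (4), $\langle\xi_k,u_k-x\rangle\ge0$, which contradicts the first part of (7). $\square$

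**Lemma 3.3** *Let $f$ be inverse pseudomonotone, let $C_n$ Mosco converge to $C$, and let $\xi_n\ne0$ solve $\mathrm{IVI}(C_n,f)$. If $\|f(\xi_n)\|\to\infty$ and $\{\xi_n\}$ has limit pair $(p,d)$, then $\langle p,d\rangle\ge0$.*

*Proof* Put $u_n=f(\xi_n)$. Fix $v\in C$ and $t>0$, and choose $v_n\in C_n$ with $v_n\to v$. For large $n$, the point $v_n+t(u_n-v_n)/\|u_n\|$ belongs to $C_n$. These points converge weakly to $v+td$, so $v+td\in C$ by (M2).

By (M1), there are $z_n\in C_n$ with $z_n\to v+td$. From (2) and (5),
$$\langle\xi_n,z_n-f(0)\rangle\ge\langle\xi_n,u_n-f(0)\rangle\ge0.$$
Dividing by $\|\xi_n\|$ and passing to the limit gives $\langle p,v-f(0)\rangle+t\langle p,d\rangle\ge0$. Since $t>0$ is arbitrary, $\langle p,d\rangle\ge0$. $\square$

We can now say exactly when solvability passes from bounded sets to all sets. The sufficiency proof follows the truncation scheme of recession analysis; compare [1, 5].

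**Theorem 3.1** *Let $f:\mathcal H\to\mathcal H$ be inverse pseudomonotone. Then $\mathrm{IVI}(C,f)$ is solvable for every $C\in\mathcal C$ if and only if it is solvable for every bounded $C\in\mathcal C$ and $f$ satisfies the obtuse angle condition.*

*Proof* Necessity follows from Lemma 3.2, because (6) implies (18).

For sufficiency, fix $C\in\mathcal C$ and $v\in C$. The bounded sets $C_n=\{x\in C:\|x-v\|\le n\}$ Mosco converge to $C$. Let $\xi_n$ solve $\mathrm{IVI}(C_n,f)$.

Suppose that $\|f(\xi_n)-v\|=n$ for all $n$. Some subsequence then consists of nonzero vectors and has a limit pair $(p,d)$. It is escaping because $v\in C_n$, so $\langle p,d\rangle<0$. This contradicts Lemma 3.3.

Hence $\|f(\xi_n)-v\|<n$ for some $n$. For any $y\in C$, the point $f(\xi_n)+t(y-f(\xi_n))$ lies in $C_n$ when $t>0$ is small. Therefore $\langle\xi_n,y-f(\xi_n)\rangle\ge0$, and $\xi_n$ solves $\mathrm{IVI}(C,f)$. $\square$

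The main theorem needs no preliminary assumption on $f$. Its proof recovers generalized monotonicity by testing on segments, a device known from Minty variational inequalities; see [16] and the work of John cited there.

**Theorem 3.2** *Let $f:\mathcal H\to\mathcal H$ be any mapping. Then $\mathrm{IVI}(C,f)$ has a unique solution for every nonempty closed convex set $C$ if and only if the following conditions hold:*

- (A1) *$f$ is a bijection;*
- (A2) *$f^{-1}$ is strictly pseudomonotone and upper sign-continuous;*
- (A3) *$f$ satisfies the obtuse angle condition.*

*Proof* *Sufficiency.* By Lemmas 1.1 and 2.1, $\mathrm{IVI}(C,f)$ is solvable for bounded $C\in\mathcal C$. Theorem 3.1 extends this to all $C\in\mathcal C$. If $\xi\ne\zeta$ were two solutions, then $f(\xi)\ne f(\zeta)$ and
$$\langle\xi,f(\zeta)-f(\xi)\rangle\ge0\ge\langle\zeta,f(\zeta)-f(\xi)\rangle,$$
contrary to strict pseudomonotonicity.

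*Necessity.* The solutions for $C=\{u\}$ are the preimages of $u$. This proves (A1). Write $F=f^{-1}$.

Suppose that $u\ne v$ and $\langle F(u),v-u\rangle\ge0\ge\langle F(v),v-u\rangle$. Then $F(u)$ and $F(v)$ are distinct solutions of $\mathrm{IVI}([u,v],f)$, which is impossible. Hence $F$ is strictly pseudomonotone.

Next let $u\ne v$, $u_t=u+t(v-u)$ and $\varphi(t)=\langle F(u_t),v-u\rangle$. Assume $\varphi\ge0$ on $(0,1)$. Strict pseudomonotonicity, applied to $u_{t/2}$ and $u_t$, gives $\varphi(t)>0$ for $t\in(0,1]$. The solution of $\mathrm{IVI}([u,v],f)$ is $F(u_\tau)$ for some $\tau\in[0,1]$. Testing with $u$ gives $\tau\varphi(\tau)\le0$, so $\tau=0$. Testing with $v$ now gives $\varphi(0)\ge0$. This proves (A2).

In particular, $f$ is inverse pseudomonotone, and Theorem 3.1 yields (A3). $\square$

**Remark 3.1** Let $f$ be Lipschitz continuous and strongly monotone. By [14, Lemmas 3.1 and 3.2], it is a bijection whose inverse has the same two properties, so (A1) and (A2) hold. Condition (6) forces $\{\xi_k\}$, and hence $\{f(\xi_k)\}$, to be bounded, so (A3) holds vacuously. Thus Theorem 3.2 contains Lemma 1.2. Every other hypothesis on $f$ that yields the conclusion of Lemma 1.2 also implies (A1)–(A3).

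## 4 Monotone, finite-dimensional and affine problems

For hemicontinuous monotone mappings, existence can be characterized separately from uniqueness.

**Theorem 4.1** *Let $f:\mathcal H\to\mathcal H$ be hemicontinuous and monotone. Then $\mathrm{IVI}(C,f)$ is solvable for every $C\in\mathcal C$ if and only if $f$ is surjective and satisfies the obtuse angle condition. If $f$ is strictly monotone, there is at most one solution for each $C$.*

*Proof* Necessity follows by considering singletons and applying Theorem 3.1. Conversely, if $f$ is surjective, its set-valued inverse is maximal monotone with domain $\mathcal H$. For bounded $C\in\mathcal C$, Lemma 2.2 provides $u\in C$ and $\xi\in f^{-1}(u)$ with $-\xi\in N_C(u)$. This $\xi$ solves (2), and Theorem 3.1 applies. Finally, any two solutions satisfy $\langle\xi-\zeta,f(\xi)-f(\zeta)\rangle\le0$, which gives the last assertion. $\square$

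**Remark 4.1** Under either classical condition in Sect. 1, a hemicontinuous monotone $f$ has no escaping sequences. Indeed, suppose that (6) holds, and fix $z\in\mathcal H$. If $f$ is coercive, then $\{\xi_k\}$ is bounded, and monotonicity gives
$$\langle f(\xi_k),z\rangle\le\|v\|\|\xi_k\|+\|f(z)\|\|\xi_k-z\|.$$
If $f$ is surjective, $3^*$-monotonicity means that $\inf_\xi\langle\xi-z,f(\xi)-v\rangle>-\infty$ for all $z,v$. Together with (6), this again bounds $\langle f(\xi_k),z\rangle$ from above. In both cases $\{f(\xi_k)\}$ is bounded, by the uniform boundedness principle.

For continuous mappings in finite dimensions, the characterization reduces to two elementary conditions.

**Theorem 4.2** *Let $f:\mathbb R^n\to\mathbb R^n$ be continuous. Then $\mathrm{IVI}(C,f)$ has a unique solution for every $C\in\mathcal C$ if and only if $f$ is coercive and*
$$\min\{\langle\xi,f(\zeta)-f(\xi)\rangle,\ \langle\zeta,f(\xi)-f(\zeta)\rangle\}<0,\quad\forall\xi\ne\zeta.\tag{19}$$

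*Proof* For a bijection $f$, condition (19) says that $f^{-1}$ is strictly pseudomonotone. Also, a continuous bijection of $\mathbb R^n$ is a homeomorphism, by invariance of domain.

Suppose that (3) and (19) hold. Then $f$ is injective by (19), and surjective by (3) and Brouwer's theorem. Hence (A1) and (A2) hold. By (3), a sequence satisfying (6) is bounded, and so is its image. Thus (A3) holds, and Theorem 3.2 applies.

Conversely, assume (A1)–(A3). Only (3) remains to be proved. If it fails, there are $M>0$ and $\xi_k$ with $\|\xi_k\|\to\infty$ and $\langle\xi_k/\|\xi_k\|,f(\xi_k)\rangle\le M$. Since $f$ is a homeomorphism, $\|f(\xi_k)\|\to\infty$. Pass to a subsequence with limit pair $(p,d)$. Both convergences are strong, and $\|p\|=1$. A tail of this subsequence satisfies (6) with $v=(M+1)p$, so $\langle p,d\rangle<0$. On the other hand, dividing (5) at $\zeta=\xi_k$ by $\|\xi_k\|\|f(\xi_k)\|$ and passing to the limit gives $\langle p,d\rangle\ge0$. This is a contradiction. $\square$

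For affine mappings, the strong monotonicity in Lemma 1.2 cannot be weakened.

**Theorem 4.3** *Let $f(\xi)=A\xi+b$, where $A$ is a bounded linear operator on $\mathcal H$ and $b\in\mathcal H$. Then $\mathrm{IVI}(C,f)$ has a unique solution for every $C\in\mathcal C$ if and only if $f$ is strongly monotone.*

*Proof* Sufficiency is Lemma 1.2. Conversely, (A1) shows that $A$ has a bounded inverse. Since $f^{-1}(b)=0$, condition (A2) gives $\langle Ax,x\rangle>0$ for $x\ne0$.

Suppose that $\beta_k=\langle Ax_k,x_k\rangle\to0$ for unit vectors $x_k$, and put $\xi_k=\beta_k^{-1/2}x_k$. Then $\|f(\xi_k)\|\to\infty$ and $\langle x_k,f(\xi_k)-b\rangle=\beta_k^{1/2}\to0$. Pass to a subsequence with limit pair $(p,d)$. Lemma 3.2 gives $\langle p,d\rangle<0$, so $p\ne0$. But $x\mapsto\langle Ax,x\rangle$ is convex and continuous, hence weakly lower semicontinuous. Therefore $\langle Ap,p\rangle\le0$, a contradiction. $\square$

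## 5 A stability theorem

The set $C$ is often replaced by simpler approximating sets. Unique solvability on all sets already guarantees weak stability under such approximation, even when $f$ is discontinuous and nonmonotone.

**Theorem 5.1** *Let $f:\mathcal H\to\mathcal H$ be such that the inverse variational inequality has a unique solution on every set in $\mathcal C$. Let $C_n$ Mosco converge to $C$, and let $\xi_n$ and $\xi^*$ be the corresponding solutions. Then $f(\xi_n)\rightharpoonup f(\xi^*)$. Moreover,*

- (i) *if $\mathcal H=\mathbb R^m$ and $f$ is continuous, then $\xi_n\to\xi^*$;*
- (ii) *if $f$ is hemicontinuous and monotone, then $\xi_n\rightharpoonup\xi^*$.*

*Proof* Conditions (A1)–(A3) hold by Theorem 3.2. Put $F=f^{-1}$, $u_n=f(\xi_n)$ and $u^*=f(\xi^*)$. Choose $v_n\in C_n$ with $v_n\to u^*$. By (2),
$$\langle\xi_n,u_n-u^*\rangle\le\|\xi_n\|\|v_n-u^*\|.\tag{20}$$
If $\{u_n\}$ were unbounded, a subsequence of $\{\xi_n\}$ would have a limit pair $(p,d)$ and satisfy (18) with $v=u^*$. Lemmas 3.2 and 3.3 would then contradict each other. Hence $\{u_n\}$ is bounded.

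Suppose that $u_n\rightharpoonup x$ along a subsequence. Then $x\in C$. We show that $x$ solves $\mathrm{VI}(C,F)$, which implies $x=u^*$. If infinitely many $\xi_n$ in the subsequence vanish, then $x=f(0)$ and $F(x)=0$, so the claim holds. Otherwise we may put $w_n=\xi_n/\|\xi_n\|$.

Fix $y\in C$. Choose $x_n,y_n\in C_n$ with $x_n\to x$ and $y_n\to y$, and let $\delta_n=\|x_n-x\|+\|y_n-y\|+1/n$. By (2),
$$\langle w_n,z-u_n\rangle\ge-\delta_n,\quad\forall z\in[x,y].$$
Since $\|w_n/\delta_n\|\to\infty$, the uniform boundedness principle gives $a\in\mathcal H$ and a further subsequence along which $\langle w_n,a\rangle/\delta_n\to+\infty$. For $\varepsilon>0$ and $t\in(0,1)$, put $z_t=x+t(y+\varepsilon a-x)$. For large $n$ in this subsequence,
$$\langle w_n,z_t-u_n\rangle\ge-\delta_n+t\varepsilon\langle w_n,a\rangle>0.$$
Pseudomonotonicity gives $\langle F(z_t),z_t-u_n\rangle\ge0$, and in the limit $\langle F(z_t),y+\varepsilon a-x\rangle\ge0$. By upper sign-continuity, $\langle F(x),y+\varepsilon a-x\rangle\ge0$. Letting $\varepsilon\to0$ proves the claim. Hence $u_n\rightharpoonup u^*$.

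In case (i), $F$ is continuous by invariance of domain, and the assertion follows. In case (ii), monotonicity of $F$ and (20) give
$$\langle\xi_n,z\rangle\le\|\xi_n\|\|v_n-u^*\|-\langle F(u^*+z),u_n-u^*-z\rangle,\quad\forall z\in\mathcal H.\tag{21}$$
By Lemma 2.2, $F$ is bounded on a closed ball of some radius $\rho>0$ about $u^*$. Taking the supremum over $\|z\|\le\rho$ shows that $(\rho-\|v_n-u^*\|)\|\xi_n\|$ is bounded above. Thus $\{\xi_n\}$ is bounded. By (21), each weak cluster point $\xi'$ satisfies $\langle F(u^*+z)-\xi',z\rangle\ge0$ for all $z$. Maximal monotonicity gives $\xi'=F(u^*)=\xi^*$. $\square$

## 6 Examples

The first example shows that escaping sequences can occur under (A1)–(A3). In infinite dimensions, therefore, (A3) cannot be replaced by their absence or by coercivity.

**Example 6.1** Let $\mathcal H=\mathbb R\times\ell^2$, and let $\{e_j\}$ be the standard basis of $\ell^2$. Define
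$$q(y)=\sum_{j\ge1}\frac{\langle y,e_j\rangle^2}{j^2},\qquad h(y)=\sqrt{1+\|y\|^2-q(y)},\qquad f(z,y)=(z+2h(y),\,y).$$
We have $h(y)=\|(1,Dy)\|$, where $De_j=\sqrt{1-j^{-2}}\,e_j$. Consequently,
$$|h(y)-h(y')|^2\le\|y-y'\|^2-q(y-y').\tag{22}$$
Both $f$ and its inverse $(z,y)\mapsto(z-2h(y),y)$ are smooth and $3$-Lipschitz continuous. For distinct points $\xi=(z,y)$ and $\xi'=(z',y')$, inequality (22) gives
$$\langle f(\xi)-f(\xi'),\xi-\xi'\rangle\ge\big(z-z'+h(y)-h(y')\big)^2+q(y-y')>0.$$
Thus $f$ is strictly monotone, and (A1) and (A2) hold.

To verify (A3), we use the identity
$$\langle f(\xi),\xi\rangle=(z+h(y))^2+q(y)-1.\tag{23}$$
Let $\xi_k=(z_k,y_k)$ be escaping and put $\rho_k=\|\xi_k\|$. Since $f$ is Lipschitz continuous, $\rho_k\to\infty$. By (6), $\langle f(\xi_k),\xi_k\rangle\le\|v\|\rho_k$. Hence (23) yields
$$\frac{z_k+h(y_k)}{\rho_k}\to0,\qquad q\Big(\frac{y_k}{\rho_k}\Big)\to0.$$
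The second limit implies $y_k/\rho_k\rightharpoonup0$ and $(h(y_k)^2-\|y_k\|^2)/\rho_k^2\to0$. Since $z_k^2+\|y_k\|^2=\rho_k^2$, it follows that
$$\frac{h(y_k)}{\rho_k}\to\frac1{\sqrt2},\qquad\frac{z_k}{\rho_k}\to-\frac1{\sqrt2},\qquad\frac{\|f(\xi_k)\|}{\rho_k}\to1.$$
The limit pair is therefore $p=(-1/\sqrt2,0)$ and $d=(1/\sqrt2,0)$, with $\langle p,d\rangle=-\frac12$. By Theorem 3.2, $\mathrm{IVI}(C,f)$ has a unique solution for every $C\in\mathcal C$.

However, the points $\xi_k=k(-1,e_k)$ satisfy
$$f(\xi_k)=k(1,e_k),\qquad\langle f(\xi_k),\xi_k\rangle=0.$$
They form an escaping sequence with $v=0$. Neither $f$ nor $f^{-1}$ is coercive, and $f$ is not $3^*$-monotone, by Remark 4.1.

The second example shows that (A3) cannot be omitted. Its failure may be invisible on all bounded sets and all finite-dimensional sets.

**Example 6.2** On $\ell^2$, let $f=J+K$, where
$$Je_{2j-1}=e_{2j},\qquad Je_{2j}=-e_{2j-1},\qquad Ke_j=e_j/j.$$
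This linear operator is strictly monotone. Being an injective compact perturbation of the isomorphism $J$, it is invertible. Thus (A1) and (A2) hold, and (2) has at most one solution for each $C$.

A solution exists for bounded $C$ by Lemma 2.1. It also exists for finite-dimensional $C$ by Stampacchia's theorem [21], because the quadratic form $\langle f^{-1}u,u\rangle$ is positive definite on the span of $C$. Yet $\langle f(e_j),e_j\rangle=1/j$, so $f$ is not strongly monotone. By Theorem 4.3, there is $C\in\mathcal C$ for which (2) has no solution.

The last example shows that the class in Theorem 3.2 contains mappings that are neither continuous nor monotone.

**Example 6.3** Let $\dim\mathcal H\ge2$. Let $\mu$ map the unit sphere into $\{1,2\}$, taking each value on a dense set. Put $f(0)=0$ and $f(\xi)=\mu(\xi/\|\xi\|)\xi$ for $\xi\ne0$. This bijection preserves directions, so (2) is equivalent to $f(\xi^*)$ being the point of least norm in $C$. Hence (2) is uniquely solvable for every $C\in\mathcal C$.

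The mapping $f$ is discontinuous at every nonzero point. If $e,e'$ are unit vectors with $\mu(e)=2$ and $\mu(e')=1$, then
$$\big\langle f(e)-f(\tfrac32e'),\,e-\tfrac32e'\big\rangle=\tfrac{17}4-\tfrac92\langle e,e'\rangle.$$
This is negative when $e'$ is close to $e$, so $f$ is not monotone.

## 7 Concluding remarks

Theorem 3.2 replaces the sufficient condition of He and Dong by a necessary and sufficient one. For continuous affine mappings, it reduces to strong monotonicity. For continuous mappings of $\mathbb R^n$, it reduces to coercivity and the two-point inequality (19). For nonlinear mappings in infinite dimensions, coercivity is not necessary, and the obtuse angle condition takes its place. These results concern all closed convex sets simultaneously; on a single prescribed set, weaker assumptions may suffice.
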